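# Confidence Supersets for Gaussian Random Fields with Unknown Variance and Correlation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

False discovery control for a random field can be based on a confidence superset for the true nulls. The construction of Perone Pacifico, Genovese, Verdinelli and Wasserman requires the law of the noise. We show that, for one-sided tests in continuous Gaussian noise of constant variance, neither the variance nor the correlation function is needed, even with a single realization. We give a scale-equivariant threshold whose sublevel set covers the whole null set with probability at least $1-\alpha$ for every nonnegative mean, every variance and every correlation function.

Suppose further that correlations decay polynomially, that signal and noise are Hölder continuous at the correlation length, that the null set contains a ball of fixed radius, and that the zone of faint signal is small. As the correlation length tends to zero, our threshold then matches that of an oracle who knows the covariance and the null set, and the coverage tends to exactly $1-\alpha$. If also the noise is homogeneous and the signal is widespread and mostly weak, our threshold is eventually lower than that of the known-covariance method. The constants are far too large for routine use.

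*Keywords:* confidence superset, false discovery proportion, Gaussian random field, unknown covariance.

## 1. INTRODUCTION

This paper asks how much must be known about the noise in a random field in order to bound the set on which there is no signal. Perone Pacifico, Genovese, Verdinelli and Wasserman (2004), hereafter PGVW, showed that such a bound yields confidence envelopes for the proportions of false discoveries and of false clusters. Their bound is calibrated with the true law of the noise, and they leave open the effect of estimating the covariance. We solve this problem for Gaussian noise of constant variance.

Let $S=[0,1]^d$. We observe one realization of

$$X(s)=\mu(s)+\sigma Z(s),\qquad s\in S. \tag{1}$$

Here $\mu:S\to[0,\infty)$ and $\sigma>0$, and $Z$ is a centered Gaussian field with continuous paths, unit variance and correlation function $\rho(r,s)$. All of $\mu$, $\sigma$ and $\rho$ are unknown. The null set is $S_0=\{s:\mu(s)=0\}$. Fix $0<\alpha<1$. A random set $U$ is a $(1-\alpha)$ *confidence superset* if $\mathbb P(U\supset S_0)\ge1-\alpha$.

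Write $\lambda$ for Lebesgue measure and $\bar\Phi=1-\Phi$ for the normal tail. Put

$$p(z,A)=\mathbb P\Big(\sup_AZ>z\Big),\qquad q_\gamma(A)=\inf\{z:p(z,A)\le\gamma\},\qquad q=q_\alpha(S_0). \tag{2}$$

An oracle who knew $\sigma$, $\rho$ and $S_0$ would use the threshold $\sigma q$.

PGVW know the law of $\sigma Z$ but not $S_0$. They retain a union $A$ of cells of a partition if $\mathbb P(\sup_A\sigma Z\ge x)\ge\alpha$ at the observed value $x$ of $\sup_AX$. Let $U^\circ$ be the union of the retained sets over all dyadic partitions. Their Theorem 1 shows that $U^\circ$ covers the interior of $S_0$ with probability at least $1-\alpha$.

Our superset is $U=\{s:X(s)\le T\}$, and $T$ is found as follows.

1. Look for a small region in which the sample mean is almost exactly 0 and the sample kurtosis almost exactly 3. Estimate $\sigma$ there.
2. Check that the field barely varies within the cells of a grid.
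3. Measure the clumps of extreme negative values. Inflate the measurement wherever an exponential moment fails to match its Gaussian value almost exactly.
4. Convert the result into a threshold, and minimize over the resolution of the grid.

The near-exact agreements in Steps 1 and 3 take the place of assumptions on $\rho$. Whatever the correlation, such an agreement is either very unlikely or forces the quantity we need to be nearly deterministic.

Theorem 1 shows that $U$ covers all of $S_0$ in every model (1). Theorem 2 shows that $T/\sigma=q+o_P(1/q)$, under the decay and regularity conditions of Section 4. On this scale an error of order $1/q$ already changes the limiting coverage. Theorem 3 shows that, for homogeneous noise and a widespread but mostly weak signal, $U$ is eventually contained in $U^\circ$, with a gap between the thresholds. Unlike the theorem of PGVW, ours need Gaussian noise.

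Earlier work relaxes the knowledge of the noise in several ways. The set $U^\circ$ is a step-down maximum test in the sense of Romano and Wolf (2005). Arlot, Blanchard and Roquain (2010) calibrate such tests nonasymptotically under unknown covariance, using independent replicates. Taylor and Worsley (2007), Adler, Bartz, Kou and Monod (2017), and Telschow, Schwartzman, Cheng and Pranav (2019) estimate the expected Euler characteristic of a smooth field. The last estimator can be computed from one realization with known mean and variance, and its threshold is consistent as the number of replicates grows.

For a single vector, Datta and Dey (2025) obtain asymptotically exact familywise control in the equicorrelated model. Wei (2026) bounds the Simes test under every Gaussian correlation, with known margins. Finner and Gontscharuk (2009) and Guo and Sarkar (2016) adapt Bonferroni's rule to the number of nulls under independence or block dependence. Efron (2004) proposed estimating the null scale, and Roquain and Verzelen (2022) determine when this is possible for independent statistics. We know of no earlier procedure that is valid throughout (1) and attains the oracle threshold.

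Several ideas are borrowed. Negative values serve as a mirror for null positive values, as in Barber and Candès (2015). Counting blocks in place of points is standard for the extremal index (Smith and Weissman, 1994). Lemma 3 adapts an argument of Paouris and Valettas (2018); see also Chen (2026) and Bilyk, Neumayer and Ullrich (2026). Wei (2026) also exploits the convexity of sublevel sets of exceedance statistics.

## 2. FINDING A SUPERSET WITHOUT THE COVARIANCE

Throughout this section $n\ge n_1$, where $n_1$ is large enough and depends only on $d$ and $\alpha$. All proofs are in Section 5.

### 2.1 The threshold at one resolution.

Put $\tau=-\log(1-\alpha)$. At resolution $n$ define

$$m=2^{dn},\quad u=\sqrt{2\log m},\quad k=\lceil(\log n)^{3/2}\rceil,\quad L=2^{dk},\quad \theta=u-k^2,$$

$$\epsilon=e^{-k},\quad \eta=e^{-k^2},\quad \zeta=e^{-k^3},\quad \Lambda=\exp(k^{3/5}),\quad \tau_n=(1-1/k)\tau .$$

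Thus $k$ and $\Lambda$ grow more slowly than any power of $n$, while $\epsilon$, $\eta$ and $\zeta$ decay faster than any power of $n$.

We use three nested dyadic partitions of $S$.

- *Cells* have side $2^{-n}$. Their $m$ centers form the grid $G$.
- *Blocks* have side $2^{k-n}$. Each contains $L$ grid points.
- *Regions* have side $2^{-k}$. There are $L$ of them.

Sums, averages and maxima over a block or region refer to its grid points. Let $g_s$ be the center of the cell containing $s$. For a function $x$ on $S$ and $V\subset G$, define $W(x)=\sup_{s\in S}|x(s)-x(g_s)|$ and

$$F_V(x)=\frac1m\sum_{s\in V}e^{\theta x(s)-\theta^2/2},\qquad H_V(x)=\frac1m\sum_{\text{blocks }B}\ \max_{s\in B\cap V}e^{\theta x(s)-\theta^2/2}, \tag{3}$$

where an empty maximum is 0. The *clump sum* $H_V$ counts a clump of high values within a block only once. Since $\mu\ge0$,

$$\mathbb EH_V(-X/\sigma)\le\mathbb EF_V(-X/\sigma)\le|V|/m. \tag{4}$$

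The threshold $T_n$ is computed in four steps.

1. For a region $D$, let $Q_j$ be the average of $X^j$ over $D$. Call $D$ *calibrating* if $Q_2>0$ and
$$\max_D|X|\le nQ_2^{1/2},\qquad |Q_1|\le\zeta Q_2^{1/2},\qquad |Q_4-3Q_2^2|\le\zeta Q_2^2 .$$
If no region is calibrating, stop. Otherwise let $\hat\sigma^2$ be the value of $Q_2$ in the first calibrating region, in some fixed order.
2. If $W(X)>n^{-4}\hat\sigma$, stop.
3. Put $\hat F_V=F_V(-X/\hat\sigma)$ and $\hat H_V=H_V(-X/\hat\sigma)$. A region $D$ *passes* if $|L\hat F_D-1|\le\eta/2$, and *fails* otherwise. Set
$$R_n=2\epsilon+\sum_{D\text{ passes}}\hat H_D+\Lambda\sum_{D\text{ fails}}\hat H_D .$$
4. Set $T_n=\hat\sigma\,\bar\Phi^{-1}\{\tau_n/(mR_n)\}$.

If the procedure stops, set $R_n=T_n=\infty$.

### 2.2 Estimating the variance.

Strong dependence makes $Q_2$ a poor estimate of $\sigma^2$. The next lemma shows that the test in Step 1 guards against this.

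**Lemma 1** *(a) Whenever $\hat\sigma$ is defined, $\hat\sigma\le8\sigma\max_G|Z|$.*

*(b) There is an event $\mathcal G_n$ of probability at least $1-\eta$ with the following property. On $\mathcal G_n$, if $\hat\sigma$ is defined, then $|\sigma/\hat\sigma-1|\le\zeta^{1/8}$ and, for all $V\subset G$,*
$$|\hat F_V-F_V(-X/\sigma)|\le\eta^2,\qquad|\hat H_V-H_V(-X/\sigma)|\le\eta^2 .$$

### 2.3 Predicting the clump sum.

The first lemma below handles the regions that pass, and the second those that fail.

**Lemma 2** *Let $(y_i)$ be a finite Gaussian vector whose indices are partitioned into blocks of size at most $L$. Put $F=\sum_ie^{y_i}$ and $H=\sum_B\max_{i\in B}e^{y_i}$. Suppose that $\mathbb EF\le1$ and that $\mathbb P(|F-1|\le\delta^4)\ge\delta$ for some $0<\delta\le1/2$. Then a nonrandom interval of length $(8+2\log L)\delta^{1/3}$ contains $H$ with probability at least $1-20\delta$.*

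**Lemma 3** *Let $f$ be a convex function of a Gaussian vector, with $\mathbb Ee^f\le1$, and let $f'$ be an independent copy. If $K\ge4$ and $0<z\le\sqrt K/2$, then*
$$\mathbb P\big(f'>\max\{-K,\ f+8z\sqrt K\}\big)\le2\bar\Phi(z).$$

Together they show that $R_n$ bounds the clump sum of a replicate that we never observe.

**Lemma 4** *If $X'$ is an independent copy of $X$, then $\mathbb P\big(R_n<H_G(-X'/\sigma)\big)\le k^{-5}$.*

### 2.4 From clump sums to suprema.

The next lemma is a one-sided Poisson bound that needs no assumption on the correlations.

**Lemma 5** *Let $(Z_i)$ be a finite Gaussian vector with standard normal margins, partitioned into blocks of size at most $L$, with block maxima $M_B$. For $0<\theta\le b\le z$ put*
$$\pi=\frac{L\bar\Phi(z)}{\bar\Phi(b)},\qquad\kappa=\frac{\bar\Phi(b)e^{-\theta(z-b)}}{\Phi(b-\theta)} .$$
*Then, for every $a>0$,*
$$\max\Big\{\mathbb P(\max_iZ_i\le z),\ \pi\Big\}\ge e^{-\kappa a}\,\mathbb P\Big(\sum_Be^{\theta M_B-\theta^2/2}\le a\Big).$$

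Step 2 lets us pass from the grid to the continuum.

**Lemma 6** *Let $\sigma=1$, let $w,x>0$, and put $c=\mathbb P(W(X)\le w)$. Then $c\,\mathbb P(W(Z)>x)\le w/x$. Moreover, $c\,\mu(g)\le2w$ if $g$ is the center of a cell that meets $S_0$.*

### 2.5 Combining infinitely many resolutions.

Only a few resolutions have an appreciable chance of undershooting the oracle, so minimizing over all of them costs little.

**Lemma 7** *There is $q_0=q_0(d,\alpha)$ such that, in every model (1) with $S_0\ne\emptyset$ and $q\ge q_0$,*
$$\mathbb P\Big(\inf_{n\ge n_1}T_n<\sigma q_\gamma(S_0)\Big)\le(\log q)^{-2},\qquad\text{where }\gamma=\alpha-(\log q)^{-2}.$$

**Theorem 1** *There is $n_0=n_0(d,\alpha)$ with the following property. Let*
$$T=\inf_{n\ge n_0}T_n,\qquad U=\{s\in S:X(s)\le T\}.$$
*Then $\mathbb P(U\supset S_0)\ge1-\alpha$ in every model (1). Multiplying $X$ by a positive constant leaves $U$ unchanged.*

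**Remark 1** No regularity of $\mu$ or $S_0$ is assumed. PGVW pass from the interior of $S_0$ to $S_0$ by taking the closure of $U^\circ$, and that step needs some regularity. If $\mu$ vanishes at one point and is very large elsewhere, then $U^\circ$ is empty with high probability. ■

**Remark 2** The variance cannot be allowed to vary arbitrarily. Let $x$ be a continuous function and $\xi$ a standard normal variable. The field $\xi x$ is centered and Gaussian, and with probability $1/2$ it is a positive multiple of $x$. So for $\alpha<1/2$, a scale-invariant superset valid for all such fields equals $S$ on every continuous path. ■

## 3. EXTRACTING ENVELOPES

Suppose that $\mu$ is measurable, and set $0/0=0$. The false discovery proportion at threshold $t$ and its envelope are

$$\Gamma(t)=\frac{\lambda(S_0\cap\{X\ge t\})}{\lambda\{X\ge t\}},\qquad\bar\Gamma(t)=\frac{\lambda\{t\le X\le T\}}{\lambda\{X\ge t\}} .$$

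On the event $U\supset S_0$ we have $\Gamma\le\bar\Gamma$ everywhere. Theorem 1 therefore gives the following.

**Corollary 1** *In every model (1) with measurable mean, $\mathbb P(\Gamma(t)\le\bar\Gamma(t)\text{ for all }t)\ge1-\alpha$.*

The false cluster envelope of PGVW also uses only the coverage of $U$. It too is now available without the covariance.

## 4. THE CASE OF DECAYING CORRELATION

Consider models (1) indexed by a correlation length $h\to0$, and put $\ell=\log(1/h)$. The procedure does not use $h$. Fix constants $0<\beta<1/2$ and $C_0\ge2$.

The *faint set* is $\{0<\mu\le\sigma\ell^{\beta-1/2}\}$. The *edge zone* $\mathcal E$ consists of the points of $S$ within distance $\ell^{-C_0}$ of the faint set. We use three conditions.

**(A)** For $r\ne s$, $\ 1-\rho(r,s)\le C_0(\|r-s\|/h)^\beta$ and $|\rho(r,s)|\le C_0(h/\|r-s\|)^\beta$.

**(B)** For $\|r-s\|\le h$, $\ |\mu(r)-\mu(s)|\le\sigma\ell^{C_0}(\|r-s\|/h)^\beta$. The set $S_0$ contains a ball of radius $\beta$.

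**(C)** Either $p(q,\mathcal E)\le\ell^{-\beta}$, or $Z$ is homogeneous and $\lambda(\mathcal E)\le\ell^{-\beta}$.

Condition (A) allows fields that are inhomogeneous, anisotropic or nondifferentiable, and correlations that change sign or are not integrable.

For an example, let $\rho(r,s)=\exp\{-(\|r-s\|/h)^a\}$ with $0<a\le2$. Let $\mu/\sigma$ be a fixed Hölder function whose zero set has nonempty interior and smooth boundary, and which is at least a constant times a power of the distance to that set. Then (A)–(C) hold for suitable $\beta$ and $C_0$.

Call a quantity *negligible* if it is $O(\ell^{-j})$ for every $j$, and write $\bar H_V=\mathbb EH_V(Z)$. Under (A), the Poisson bound of Lemma 5 has a converse.

**Lemma 8** *Assume (A) and fix $C_1,C_2>0$. Let $n$ be the least integer with $2^{-n}\le h\ell^{-C_1}$. Uniformly over $V\subset G$ and $u-C_2\ell^{-1/2}\log\ell\le z\le u+1$,*
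$$1-p(z,V)\le\exp\{-m\bar\Phi(z)\bar H_V\}+\text{a negligible term}.$$

**Theorem 2** *Let $h\to0$.*

*(a) Under (A) and (B), $q\sim\sqrt{2d\ell}$ and $\mathbb P(T\ge\sigma q)\to1$. With $S_0^+=\{\mu\le\sigma\ell^{\beta-1/2}\}$,*
$$T/\sigma\le q_\alpha(S_0^+)+O_P\big(\ell^{-1/2}(\log\ell)^{9/10}\big).$$

*(b) Under (A)–(C),*
$$q\,(T/\sigma-q)\to0\ \text{ in probability},\qquad\mathbb P(U\supset S_0)\to1-\alpha .$$

*(c) Under (A)–(C), let $T'$ be any threshold with $\mathbb P(T'/\sigma\le q-x/q)\to1$ for some fixed $x>0$. Then*
$$\limsup\mathbb P(\{X\le T'\}\supset S_0)\le(1-\alpha)^{e^x}<1-\alpha .$$

Part (c) applies even to thresholds that use $\sigma$, $\rho$ and $S_0$. It shows that the threshold in (b) cannot be lowered by any fixed multiple of $\sigma/q$.

The method of PGVW removes a location from the calibration only after rejecting it. Ours also discounts signal that is too weak to be rejected, because such signal suppresses negative extremes.

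**Theorem 3** *Assume (A) and (B), with $Z$ homogeneous, $\lambda(\mathcal E)\le\ell^{-\beta}$ and $\lambda(S_0)\to\pi_0<1$. Suppose that the $\ell^{-C_0}$-neighborhood of $\{\mu>(1-\beta)\sigma\sqrt{2d\ell}\}$ has volume tending to 0. If $0<x<x'<\log(1/\pi_0)$, then with probability tending to 1,*
$$U\subset\{X\le\sigma(q+x/q)\}\subset\{X<\sigma(q+x'/q)\}\subset U^\circ .$$

## 5. PROOFS

Since $T_n$ is scale equivariant, we take $\sigma=1$. Unless another argument is shown, $F_V$ and $H_V$ are evaluated at $-X$. The letter $\xi$ denotes a standard normal variable, and $C$ a constant that may change from line to line. We use the following published facts, in which $\mathbb P$ is standard Gaussian measure on a Euclidean space.

**(F1)** For convex sets $K$ and $K'$, $\mathbb P((K+K')/2)\ge\{\mathbb P(K)\mathbb P(K')\}^{1/2}$. For a convex function $f$, both $\log\mathbb P(f\le x)$ and $\Phi^{-1}(\mathbb P(f\le x))$ are concave in $x$ (Prékopa, 1973; Ehrhard, 1983).

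**(F2)** Let $\mathbb P_K$ be $\mathbb P$ conditioned on a convex set of positive measure, and let $A^r$ be the $r$-neighborhood of a Borel set $A$. Then $\mathbb P_K(A^r)\ge\Phi(\Phi^{-1}(\mathbb P_K(A))+r)$ (Bakry and Ledoux, 1996; Caffarelli, 2000). The unconditioned case gives $q_{\alpha/2}(S_0)\le q+C_\alpha$, where $C_\alpha=\bar\Phi^{-1}(\alpha/2)-\bar\Phi^{-1}(\alpha)$.

**(F3)** Let $K$ be closed, convex and symmetric. Then $\mathbb P(K+v)\le\mathbb P(K)$ for every $v$ (Anderson, 1955). If $\mathbb P(K)=\mathbb P(|\xi|\le b)$, then $\mathbb P(tK)\ge\mathbb P(|\xi|\le tb)$ for $t\ge1$ (Latała and Oleszkiewicz, 1999).

**(F4)** A nonzero polynomial $f$ of degree at most $j$ satisfies $\mathbb P(|f|\le x)\le Cj(x/\|f\|_{L^2})^{1/j}$, with $C$ absolute (Carbery and Wright, 2001).

**(F5)** Take two Gaussian vectors of length at most $m$ with standard margins. Suppose that, wherever their correlations differ, one is 0 and the other has modulus at most $r\le1/2$. Then the distribution functions of their maxima differ at $z$ by at most $m^2re^{-z^2/(1+r)}$ (Leadbetter, Lindgren and Rootzén, 1983, Theorem 4.2.1).

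We also use the inequalities of Slepian, Dudley and Borell (Adler and Taylor, 2007). Finally, the normal hazard $\Phi'(x)/\bar\Phi(x)$ is increasing, and lies between $x$ and $x+1/x$ for $x>0$.

**Lemma 1** *The estimate $\hat\sigma$ is accurate whenever it is defined, outside a rare event.*

PROOF. (a) Let $D$ be calibrating. Since $Q_4\le4Q_2^2$, Hölder's inequality shows that the average of $|X|$ over $D$ is at least $Q_2^{3/2}Q_4^{-1/2}\ge Q_2^{1/2}/2$. This average equals $Q_1$ plus twice the average negative part of $X$. As $\mu\ge0$, it is at most $Q_2^{1/2}/4+2\max_G|Z|$. Hence $Q_2^{1/2}\le8\max_G|Z|$.

(b) Put $\omega=\zeta^{1/8}$, and note that $\mathbb P(\max_G|Z|>n)\le2me^{-n^2/2}\le\omega$. Suppose that a region $D$ is calibrating with probability at least $2\omega$. Then, with probability at least $\omega$, it is calibrating and $\max_G|Z|\le n$. On that event $Q_2\le64n^2$, so

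$$\max_D\mu\le9n^2,\qquad|Q_1|\le8n\omega^8,\qquad|Q_4-3Q_2^2|\le Cn^4\omega^8 .$$

The first inequality is deterministic. Apply (F4) to the other two, and let $\bar\mu_j$ be the average of $\mu^j$ over $D$. We obtain

$$\bar\mu_1=\mathbb EQ_1\le Cn\omega^7,\qquad|\mathbb E(Q_4-3Q_2^2)|\le Cn^4\omega^4 .$$

In particular $\bar\mu_4\le(9n^2)^3\bar\mu_1\le Cn^7\omega^7$.

Constant variance gives $\mathbb EQ_2=1+\bar\mu_2$ and $\mathbb EQ_4=3+6\bar\mu_2+\bar\mu_4$. Therefore

$$3\,\mathbb E(Q_2-1)^2=\bar\mu_4-\mathbb E(Q_4-3Q_2^2)\le Cn^7\omega^4\le\omega^3,$$

and $\mathbb P(|Q_2-1|>\omega)\le\omega$. It follows that every region, whether or not it satisfies our supposition, has probability at most $2\omega$ of being calibrating with $|Q_2-1|>\omega$.

Let $\mathcal G_n$ be the event that this happens in no region, that $\max_G|Z|\le n$, and that $F_G\le2/\eta$. By (4), its complement has probability at most $2L\omega+\omega+\eta/2\le\eta$. On $\mathcal G_n$, if $\hat\sigma$ is defined, $|1/\hat\sigma-1|\le\omega$.

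For a grid point put $y=-X(s)\le n$, $w=e^{\theta y-\theta^2/2}$ and $\hat w=e^{\theta y/\hat\sigma-\theta^2/2}$. If $y\ge0$, then $|\hat w-w|\le2\theta n\omega w$. If $y<0$, then $|\hat w-w|\le\omega\theta|y|e^{-\theta|y|/2}\le\omega$. So both differences in the lemma are at most $n^2\omega(F_G+1)\le\eta^2$. $\square$

**Lemma 2** *If $F$ is often very close to 1, then $H$ is nearly constant.*

PROOF. Write the $y_i$ as affine functions of a standard Gaussian vector. We first show that $F$ is concentrated. The function $\Psi(x)=\mathbb P(F\le x)$ is log-concave by (F1), and the hypothesis gives $\Psi(1-2\delta^4)\le e^{-\delta}\Psi(1+\delta^4)$. Hence

$$\Psi(1-2\delta^4-x)\le e^{-x/(3\delta^3)}\qquad(x\ge0).$$

Integration gives $\mathbb E(1-F)_+\le2\delta^4+3\delta^3\le4\delta^3$. Since $\mathbb EF\le1$, we get $\mathbb E|F-1|\le8\delta^3$. Thus $\Omega=\{|F-1|\le\delta\}$ satisfies $\mathbb P(\Omega^c)\le8\delta^2$.

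Put $\nu=\delta^{-1/3}$, and define

$$\phi_B=\Big(\sum_{i\in B}e^{\nu y_i}\Big)^{1/\nu},\qquad\tilde H=\sum_B\phi_B,\qquad J=\nu F-\tilde H .$$

Then $\tilde H$ is log-convex, $\tilde H\le F$, and $H\le\tilde H\le L^{1/\nu}H$. With $v_i=e^{\nu y_i}/\phi_B^\nu$, the Hessian of $\phi_B$ in $y$ is

$$\phi_B\{\nu\,\mathrm{diag}(v)-(\nu-1)vv^T\}\preceq\nu\,\mathrm{diag}(e^{y_i}).$$

So $J$ is convex.

On $\Omega$, $\tilde H$ lies in one of at most $2/\delta$ disjoint intervals $(a-\delta,a]$ with $0<a\le2$. Call such an interval *heavy* if $\mathbb P(\Omega,\ a-\delta<\tilde H\le a)>8\delta^2$. In that case the convex set

$$K_a=\{\tilde H\le a,\ J\le\nu(1+\delta)+\delta-a\}$$

has probability greater than $8\delta^2$.

Suppose that $a$ and $b$ are right endpoints of heavy intervals. By (F1), $(K_a+K_b)/2$ has probability greater than $8\delta^2$, so it meets $\Omega$. At a common point, log-convexity of $\tilde H$ and convexity of $J$ give

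$$\nu(1-\delta)\le\tilde H+J\le\sqrt{ab}+\nu(1+\delta)+\delta-\frac{a+b}2 .$$

Thus $(\sqrt a-\sqrt b)^2\le6\nu\delta$, and so $|a-b|\le7\delta^{1/3}$.

All heavy intervals therefore lie in one interval of length $8\delta^{1/3}$. Outside an event of probability $8\delta^2(1+2/\delta)\le20\delta$, the event $\Omega$ holds and $\tilde H$ is in a heavy interval. Finally, $0\le\tilde H-H\le2(\log L)/\nu$ on $\Omega$. $\square$

**Lemma 3** *An independent copy of $f$ rarely exceeds both $-K$ and $f+8z\sqrt K$.*

PROOF. We may assume that $f$ is not constant. Let $\psi(y)=\Phi^{-1}(\mathbb P(f\le y))$ and $y_1=\inf\{y:\psi(y)\ge z\}$. Then $\mathbb P(f'>y_1)\le\bar\Phi(z)$, which settles the case $y_1\le-K$.

Otherwise take $-K<y<y_1$. Markov's inequality gives $\mathbb P(f>K)\le e^{-K}\le\bar\Phi(\sqrt K)$. So $\psi(K)\ge\sqrt K$ and $y_1\le K$. Since $\psi(y)<z\le\sqrt K/2$, the chord of $\psi$ from $y$ to $K$ has slope at least $1/(4\sqrt K)$. By concavity,

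$$\psi(y-8z\sqrt K)\le\psi(y)-2z\le-z .$$

Letting $y\uparrow y_1$ gives $\mathbb P(f<y_1-8z\sqrt K)\le\bar\Phi(z)$. If $f'>f+8z\sqrt K$, then either this event occurs or $f'>y_1$. $\square$

**Lemma 4** *The statistic $R_n$ bounds the clump sum of an independent copy.*

PROOF. Put $\delta=\eta^{1/4}$. Call a region *regular* if $\mathbb P(|LF_D-1|\le\eta)\ge\delta$. Let $I$ be the set of grid points in the other regions. These notions are not random.

On $\mathcal G_n$, a passing region has $|LF_D-1|\le\eta/2+L\eta^2\le\eta$. So outside an event of probability $\eta+L\delta$, only regular regions pass and

$$R_n\ge\tfrac32\epsilon+\sum_{D\text{ regular}}H_D+\Lambda H_I .$$

Here we used $\Lambda L\eta^2\le\epsilon/2$.

Use primes for statistics of $-X'$. By (4), Lemma 2 applies to $LF_D$ and $LH_D$ in each regular region. Outside an event of probability $40L\delta$,

$$\sum_{D\text{ regular}}(H_D'-H_D)\le(8+2\log L)\delta^{1/3}\le\epsilon/2 .$$

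If $I\ne\emptyset$, then $\log H_I$ is convex and $\mathbb EH_I\le1$. Lemma 3 with $K=k$ and $z=k^{1/10}/8$ gives $H_I'\le\epsilon+\Lambda H_I$ outside an event of probability $2\bar\Phi(k^{1/10}/8)$. The three exceptional probabilities sum to at most $k^{-5}$. $\square$

**Lemma 5** *The clump sum controls the distribution of the maximum.*

PROOF. Write $Z_i$ as the inner product of a unit vector with a standard Gaussian vector. Each $M_B$ is then convex and 1-Lipschitz. Put $w_B=e^{\theta M_B-\theta^2/2}$. We claim that, for every convex $K$ with $\mathbb P(K)>\pi$,

$$\mathbb P(K,\ M_B>z)\le\kappa\,\mathbb E[w_B;\ K,\ M_B\le z]. \tag{5}$$

If the left side is positive, write $\mathbb P_K(M_B>z)=\bar\Phi(c)$. The union bound gives $\bar\Phi(c)\le L\bar\Phi(z)/\pi$, so $c\ge b$. By (F2), $\mathbb P_K(M_B>z-r)\ge\bar\Phi(c-r)$ for all $r\ge0$. So under $\mathbb P_K$, $\min(M_B,z)$ stochastically dominates $\min(\xi+z-c,z)$.

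Compare exponential moments and subtract the common term $e^{\theta z}\bar\Phi(c)$. This gives

$$\mathbb E_K[w_B;\ M_B\le z]\ge e^{\theta(z-c)}\Phi(c-\theta).$$

The ratio $\bar\Phi(c)e^{-\theta(z-c)}/\Phi(c-\theta)$ decreases in $c\ge\theta$, because the hazard at $c$ is at least $c$. It is therefore at most $\kappa$, which proves (5).

For a set $J$ of blocks, define the convex set

$$K_J=\Big\{\sum_Bw_B\le a\Big\}\cap\bigcap_{B\in J}\{M_B\le z\},$$

and put $f(J)=\max\{\mathbb P(K_J),\pi\}$. By (5),

$$f(J\setminus\{B\})-f(J\cup\{B\})\le\kappa\,\mathbb E[w_B;K_{J\cup\{B\}}]\le\kappa\,\mathbb E[w_B;K_J].$$

This also holds when $\mathbb P(K_{J\setminus\{B\}})\le\pi$, for then the left side is 0. The sum of the right sides over all $B$ is at most $\kappa af(J)$.

Let $J_r$ contain each block independently with probability $r$, and put $g(r)=\mathbb Ef(J_r)$. Differentiating this polynomial (the Margulis–Russo formula) gives

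$$-g'(r)=\sum_B\mathbb E\{f(J_r\setminus\{B\})-f(J_r\cup\{B\})\}\le\kappa a\,g(r).$$

Hence $g(1)\ge e^{-\kappa a}g(0)$, which implies the lemma. $\square$

**Lemma 6** *Small observed oscillation controls the noise and the mean.*

PROOF. The first claim is trivial if $x\le w$, so let $x>w$. Let $W_0$ be $W$ with the supremum restricted to a finite set. Write $\mathbb P(W_0(Z)\le w)=\mathbb P(|\xi|\le b)$. By (F3), $c\le\mathbb P(|\xi|\le b)\le b$ and

$$\mathbb P(W_0(Z)>x)\le\mathbb P(|\xi|>bx/w)\le w/(bx).$$

Multiply these bounds, and let the finite set increase to a set dense in every cell.

For the second claim, assume $\mu(g)>2w$ and take $s\in S_0$ in the cell of $g$. Then $X(g)-X(s)$ is normal with mean $\mu(g)$. If it is degenerate, $c=0$. Otherwise its density on $[-w,w]$ is at most $2\Phi'(1)/\mu(g)\le1/\mu(g)$, whatever its variance. So $c\le2w/\mu(g)$. $\square$

**Lemma 7** *When $q$ is large, no resolution is likely to undershoot the oracle.*

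PROOF. Asymptotic notation refers to $q\to\infty$ and is uniform over models. Put $t=q_\gamma(S_0)$. For large $q$ we have $\gamma\ge\alpha/2$, so $q\le t\le q+C_\alpha$. Also

$$\mathbb P\Big(\sup_{S_0}Z\ge t\Big)\ge\gamma. \tag{6}$$

Let $n_*$ be the largest integer with $2^{dn_*}\bar\Phi(t)\le\alpha/4$. Then $n_*\asymp q^2$.

*Resolutions $n<n_*$.* Put $x=(n_*-n)(\log2)/(t+1)$. The hazard bound gives

$$m\bar\Phi(t-x)\le m2^{n_*-n}\bar\Phi(t)\le\alpha/4 .$$

With (6), this shows that $\mathbb P(W(Z)>x)\ge\alpha/4$. By Lemma 6 and the inequality $n(n_*-n)\ge n_*/2$,

$$\mathbb P\big(W(X)\le8q^{1/4}n^{-3}\big)\le\frac{Cq^{5/4}}{n^2n_*}. \tag{7}$$

Outside an event of probability $o(1/q)$, we have $\max_G|Z|\le nq^{1/4}$ at every resolution. In that case Lemma 1(a) and Step 2 show that $T_n<\infty$ implies the event in (7). Summing over $n$, these resolutions contribute $O(q^{-3/4})$.

*Resolutions $n\ge n_*$.* All the events $\mathcal G_n$ hold outside an event of probability $O(1/q)$. Put $t^+=t+1/n_*$. On $\mathcal G_n$, $T_n<t$ implies $T_n/\hat\sigma<t^+$, that is,

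$$R_n<a_n:=\frac{\tau_n}{m\bar\Phi(t^+)} .$$

Since $R_n>\epsilon$, this requires $2^{d(n-n_*)}\le Ce^k$. Only $O((\log q)^{3/2})$ resolutions satisfy this requirement. Each has $n\sim n_*$, $k\asymp(\log q)^{3/2}$ and $u^2-t^2=O(k)$, so that $u-t\to0$. Fix one of them.

If $\mathbb P(W(X)\le2n^{-4})<1/n$, then $\mathbb P(\mathcal G_n,\ T_n<\infty)\le1/n$. Suppose instead that this probability is at least $1/n$. Let $V$ be the set of centers of cells that meet $S_0$. Lemma 6 gives $\mu\le4n^{-3}$ on $V$, and $\mathbb P(W(Z)>1/n)\le2n^{-2}$. With $z=t-2/n$, it follows from (6) that

$$\mathbb P\Big(\max_VZ\le z\Big)\le1-\gamma+2n^{-2}=e^{-\tau}\{1+o(1/k)\}. \tag{8}$$

Apply Lemma 5 on $V$ with $b=z-k^2/u$. The hazard bounds give $\pi\le Le^{-bk^2/u}\to0$ and

$$\kappa\le\bar\Phi(z)\,\frac{\exp\{(k^2+1)k^2/u\}}{\Phi(k^2-1)}=\bar\Phi(t^+)\{1+o(1/k)\}.$$

Now $H_V(Z)$ has the same law as $H_V(-Z)$, and $H_V(-Z)\le e^{4\theta/n^3}H_G(-X)$. Use Lemma 5 with $a=ma_ne^{4\theta/n^3}$, together with (8). We obtain

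$$\mathbb P(H_G\le a_n)\le\exp\{-\tau+\tau_n+o(1/k)\}\le1-\frac\tau{2k}.$$

By independence and Lemma 4,

$$\frac\tau{2k}\,\mathbb P(R_n<a_n)\le\mathbb P(R_n<a_n<H_G')\le k^{-5}.$$

In either case this resolution contributes $O(k^{-4})$. The total over all resolutions is $O((\log q)^{-9/2})$, which is less than $(\log q)^{-2}$ for large $q$. $\square$

**Theorem 1** *The set $U$ is a confidence superset in every model (1).*

PROOF. Scale invariance is clear from the construction. Assume $S_0\ne\emptyset$. Coverage fails exactly when $\sup_{S_0}Z>T$. Choose $n_0\ge n_1$ so large that

$$\sum_{n\ge n_0}\eta\le\frac\alpha2,\qquad\tfrac12\bar\Phi^{-1}\Big(\frac\tau{m\epsilon}\Big)\ge q_0+C_\alpha\quad\text{for all }n\ge n_0 .$$

If $q\ge q_0$, Lemma 7 bounds the failure probability by $\gamma+(\log q)^{-2}=\alpha$.

If $q<q_0$, then with probability at least $1-\alpha/2$ all $\mathcal G_n$ with $n\ge n_0$ hold. On that event $T\ge q_0+C_\alpha\ge q_{\alpha/2}(S_0)$. The failure probability is again at most $\alpha$. $\square$

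**Lemma 8** *Under (A), the expected clump sum gives a lower bound on the tail of the maximum.*

PROOF. We have $n\asymp\ell$, so $2^{-ck}$ is negligible for each $c>0$. In the stated range, $me^{-z^2/2}\le\ell^{O(1)}$ and $z-\theta\ge k^2-1$.

Form $V'$ by deleting the points of $V$ within distance $2^{k/2-n}$ of the boundary of their block. Then

$$\bar H_V-\bar H_{V'}\le|V\setminus V'|/m=O(2^{-k/2}).$$

By (A), points of $V'$ in different blocks have negligible correlation. Let $M_B=\max_{B\cap V'}Z$. Comparing with independent blocks by (F5), we get

$$1-p(z,V)\le\exp\Big\{-\sum_B\mathbb P(M_B>z)\Big\}+\text{a negligible term}.$$

We now use a known form of the density of a Gaussian maximum (see Chernozhukov, Chetverikov and Kato, 2015). After removing duplicate variables, $M_B$ has density $\Phi'(x)\Gamma_B(x)$, where

$$\Gamma_B(x)=\sum_{r\in B\cap V'}\mathbb P\big(Z(s)-\rho(r,s)Z(r)\le(1-\rho(r,s))x\ \text{ for all }s\in B\cap V'\big).$$

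The function $\Gamma_B$ is nondecreasing and at most $L$. Therefore $\mathbb P(M_B>z)\ge\Gamma_B(z)\bar\Phi(z)$, and

$$\mathbb Ee^{\theta M_B-\theta^2/2}=\int\Phi'(x-\theta)\Gamma_B(x)\,dx\le\Gamma_B(z)+L\bar\Phi(z-\theta).$$

Summing over the at most $m/L$ blocks gives

$$\sum_B\mathbb P(M_B>z)\ge m\bar\Phi(z)\{\bar H_{V'}-\bar\Phi(z-\theta)\}.$$

The right side differs negligibly from $m\bar\Phi(z)\bar H_V$. $\square$

**Theorem 2** *The threshold $T$ matches the oracle.*

PROOF. Take $n$ as in Lemma 8, with $C_1$ large. Then $m=h^{-d}\ell^{O(1)}$, and $n\ge n_0$ for small $h$. Call a region *null* if the whole cube lies in $S_0$. Let $V_0$ be the set of grid points in null regions. By (B), $|V_0|/m$ is bounded away from 0.

*The procedure does not stop.* By (A) and Dudley's bound, the expected oscillation of $Z$ in a cell is $O(\ell^{-\beta C_1/2})$, and so are the standard deviations of its increments there. Borell's inequality and a union bound give $W(Z)=O_P(\ell^{1/2-\beta C_1/2})$. Also $W(\mu)=O(\ell^{C_0-\beta C_1})$. For large $C_1$, both $W(Z)$ and $W(X)$ are therefore at most $n^{-5}$ with probability tending to 1.

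For $x\ge1$, the fraction of pairs of grid points in a region that lie within distance $hx$ is at most

$$L\ell^{O(1)}x^d/m. \tag{9}$$

Taking $x=h^{-1/2}$ and using (A), the average of $|\rho|$ over pairs in a region is $O(h^{\beta/3})$. For $j\le4$ we have $|\mathrm{Cov}(Z(r)^j,Z(s)^j)|\le C|\rho(r,s)|$. So in a fixed null region, $Q_1$, $Q_2$ and $Q_4$ are within $O_P(h^{\beta/6})$ of 0, 1 and 3. Since $h^{\beta/6}=o(\zeta)$ and $\max_G|Z|=O_P(\sqrt n)$, this region is calibrating with probability tending to 1. By Lemma 1, Step 2 is also passed with probability tending to 1. From now on we work on these events and on $\mathcal G_n$.

*Null regions pass.* In a null region put

$$w_s=e^{-\theta Z(s)-\theta^2/2},\qquad\tilde w_s=w_s\mathbf 1\{-Z(s)\le\theta+k^{3/2}\}.$$

Then $\mathbb E(w_s-\tilde w_s)=\bar\Phi(k^{3/2})\le e^{-k^3/2}$. Since $\log m\ge\theta^2/2+\theta k^2$,

$$\mathbb E\tilde w_r\tilde w_s\le\min\big\{me^{-\theta(k^2-k^{3/2})},\ e^{\theta^2\rho(r,s)}\big\}.$$

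Use the first bound and (9) for pairs within distance $he^{k^3}$. Use the second bound and (A) for the other pairs. The average of $\tilde w_s$ over the region then has second moment at most $1+O(e^{-\beta k^3/2})$. It follows that

$$\mathbb E|LF_D-1|=O(e^{-\beta k^3/4}).$$

By Markov's inequality and a union bound, all null regions pass with probability tending to 1.

Lemma 2 also applies to each null region, with $\delta=\eta^{1/4}$. By Markov's inequality and (4), the left endpoint of its interval is at most $L\bar H_D+40\delta$. Thus, with probability tending to 1,

$$H_{V_0}\le\bar H_{V_0}+O(\eta^{1/20}). \tag{10}$$

*Location of the quantiles.* The ball in $S_0$ contains $h^{-d}\ell^{-O(1)}$ points separated by $h\ell^{2/\beta}$. Their correlations are at most $C_0\ell^{-2}$. Slepian's comparison with an equicorrelated vector gives $q\ge u-O(\ell^{-1/2}\log\ell)$.

On the other hand, $m\bar\Phi(u)\to0$ and $W(Z)\to0$ in probability, so $q\le q_\alpha(S_0^+)\le u+o(1)$. Hence Lemma 8 applies at both quantiles, and at $q+x/q$ for every fixed real $x$. At all these levels $m\bar\Phi(z)\le\ell^{O(1)}$. Finally $q\sim\sqrt{2d\ell}$, and Lemma 7 gives $\mathbb P(T\ge q)\to1$.

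*Part (a).* Let $z=q_\alpha(S_0^+)$. Lemma 8 gives $m\bar\Phi(z)\bar H_{G\cap S_0^+}\le\tau+o(1)$. Moreover,

$$\mathbb EH_{G\setminus S_0^+}\le\exp(-\theta\ell^{\beta-1/2}), \tag{11}$$

which is negligible. Since $R_n\le3\epsilon+\Lambda H_G$, we obtain $m\bar\Phi(z)R_n=O_P(\Lambda)$. The hazard bound gives $T_n/\hat\sigma\le z+O_P(k^{3/5}/u)$. As $\hat\sigma-1$ is negligible and $T\le T_n$, part (a) follows.

*Parts (b) and (c).* Let $V_2$ be the set of grid points in regions disjoint from $S_0^+$, and let $V_1=G\setminus(V_0\cup V_2)$. Because $\mu$ is continuous, each region making up $V_1$ contains a faint point. Its diameter is negligible, so it lies in $\mathcal E$.

By Lemma 8, $m\bar\Phi(q)\bar H_{V_0}\le\tau+o(1)$. Next,

$$m\bar\Phi(q)\bar H_{V_1}=O(\ell^{-\beta}). \tag{12}$$

Under the first alternative in (C), this is Lemma 8 again. Under the second, all regions have the same $\bar H_D$, and $|V_1|/|V_0|=O(\ell^{-\beta})$.

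We have $R_n\le3\epsilon+H_{V_0}+\Lambda(H_{V_1}+H_{V_2})$ and $\Lambda=\ell^{o(1)}$. Since $H_{V_1}\le H_{V_1}(-Z)$, relations (10)–(12) and Markov's inequality give

$$m\bar\Phi(q)R_n\le m\bar\Phi(q)\bar H_{V_0}+o_P(1)\le\tau+o_P(1). \tag{13}$$

Hence $T\le T_n\le q+o_P(1/q)$. Together with $\mathbb P(T\ge q)\to1$, this proves the first claim of (b).

Also $\mathbb P(T_n\ge q)\to1$, so the left side of (13) is at least $\tau-o_P(1)$. Therefore

$$m\bar\Phi(q)\bar H_{V_0}\to\tau. \tag{14}$$

For fixed real $x$, $\bar\Phi(q+x/q)/\bar\Phi(q)\to e^{-x}$. Lemma 8 and (14) now give

$$\limsup\mathbb P\Big(\sup_{S_0}Z\le q+x/q\Big)\le(1-\alpha)^{e^{-x}} .$$

Negative $x$ yields (c). Letting $x\downarrow0$ yields $\limsup\mathbb P(U\supset S_0)\le1-\alpha$, and Theorem 1 completes (b). $\square$

**Theorem 3** *For a widespread and mostly weak signal, $U$ is eventually contained in $U^\circ$.*

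PROOF. The first inclusion follows from Theorem 2(b), and the second is obvious. For the third, keep the notation of the last proof and put $z=q+x'/q$.

Let $V_3$ be the set of grid points in regions throughout which $\mu\le(1-\beta)\sqrt{2d\ell}$. By hypothesis $|V_3|/m\to1$. Also $\lambda(S_0)-\lambda(\mathcal E)\le|V_0|/m\le\lambda(S_0)$. Homogeneity and (14) give $m\bar\Phi(q)\bar H_{V_3}\to\tau/\pi_0$.

Let $V=\{g\in V_3:X(g)\le z-1/n\}$. For small $h$, $\mathbb E|V_3\setminus V|/m\le\bar\Phi(\beta\sqrt{d\ell})$, which is negligible. Evaluate the deterministic set functions $\bar H$ and $p(z,\cdot)$ at the random set $V$. Since $\bar H_V\ge\bar H_{V_3}-|V_3\setminus V|/m$ and Lemma 8 is uniform over sets,

$$p(z,V)\ge1-\exp(-\tau e^{-x'}/\pi_0)-o_P(1).$$

The right side exceeds $\alpha$ with probability tending to 1.

Suppose that it does, and that $W(X)\le1/n$. Then $X\le z$ on the union $A$ of the cells centered in $V$. If $X(s)<z$, continuity gives a dyadic cube $A'$ containing $s$ on which $X\le z$. The p-value of $A\cup A'$ is at least $p(z,V)>\alpha$. So this set is retained, and $s\in U^\circ$. $\square$

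## 6. DISCUSSION

For Gaussian noise of constant variance, a confidence superset needs neither the covariance nor replicates. Under (A)–(C), its threshold also matches the oracle's. Three questions remain.

First, our construction shows what is attainable and is not a practical algorithm. The bound on $n_0$ that the proof supplies is enormous, and at present image sizes the procedure should be expected to reject nothing. It would be useful to know how small a field can support tests like those in Steps 1 and 3.

Second, coverage holds for every nonnegative mean, but Theorem 2 needs a continuous mean and a ball of true nulls. A jump in the signal makes Step 2 fail. A regional version of that step may remove this restriction.

Third, the sign of the alternatives is used both in Lemma 1 and in (4). We do not know whether the same results hold for two-sided tests.
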